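# THE VALUE OF PRE-PROCESSING FOR CONVEX MINIMIZATION IN RELATIVE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that minimize a sublinear function over an affine subspace of $\mathbf R^n$ in relative scale first compute an ellipsoidal rounding, of quality $\rho$. They then spend about $\rho^2/\delta^2$ subgradient calls to reach relative accuracy $\delta$. We ask how many of these calls can be saved by storing more than an ellipsoid. We take the right-hand side of the constraints to be a linear image of at most $n$ independent random signs, and measure accuracy by a ratio of expectations. Let $\rho\ge6$, $\delta\le1/12$ and $n\ge C(\rho/\delta)^{20}$. With $n^\kappa$ stored bits, $\kappa\ge3$, the optimal number of calls is $(\rho/\delta)^2e^{-\Theta(\delta\kappa)}$, up to constant factors and one call. The lower bound covers arbitrary stored data and randomized methods. In particular, for fixed $\delta\le1/24$ and large $n$, the memory needed to minimize an arbitrary norm with no calls at all is $n^{\Theta((\ln n)/\delta)}$.

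**Key words.** convex optimization, relative scale, ellipsoidal rounding, pre-processing, oracle complexity, polynomial decision rules

**AMS subject classifications.** 46B07, 68Q17, 68Q25, 90C15, 90C25, 90C60

## 1. Introduction

The relative-scale algorithms of Nesterov [12] and Richtárik [17] have two stages. The first looks only at the objective function and approximates it by a Euclidean norm, within a factor $\rho$. The second receives the constraints, starts from the shortest feasible point $x_0$, and runs a first-order method. With a subgradient oracle, the bisection scheme of [17] needs $O(\rho^2/\delta^2+\rho^2\ln\ln\rho)$ calls in the second stage. The method of Nesterov and Rodomanov [13], applied to the squared objective, needs $O(\rho^2/\delta^2)$.

The experiments in [17, Section 8.2] suggest that the first stage achieves more than the theory credits it with. On truss problems with $\rho$ as large as 15.6, the point $x_0$ is already within a factor of about 2.33 of optimal. Moreover, the first stage is paid for only once when many problems share an objective. This raises a question. *If pre-processing may store anything about the objective, not just an ellipsoid, how much of the second stage can it remove for a typical right-hand side?*

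Several lines of work are related. Pan, Castellano, Shen and Mallada [15] trade a memory of stored solutions against online iterations in parametric convex optimization. Marsden, Sharan, Sidford and Valiant [9] study a different resource, the working memory of a method with no prior knowledge of the objective. Affine and polynomial decision rules are standard approximations in robust and stochastic programming [2, 1].

The closest results come from Banach space theory. Pisier's inequality [16] yields, for norms, a linear rule with average approximation factor $O(\ln\rho)$. Bourgain [4] showed that the logarithm in that inequality is necessary; see [5] for both results. We know of no earlier result that determines the memory needed for a factor $1+\delta$, or its exchange rate against oracle calls.

**Contribution.** We answer the question for right-hand sides generated by $N$ independent random signs, with accuracy measured in expectation.

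- A starting point that is a polynomial of degree $k$ in the signs divides the bound $O(\rho^2/\delta^2)$ by $(1+\delta)^k$ (Theorem 5). This holds in every dimension and needs no symmetry or smoothness.
- For $\rho\ge6$, $\delta\le1/12$ and dimension polynomially large in $\rho/\delta$, no use of the same memory does better, apart from constant factors and the constant in the exponent (Theorems 9 and 10).
- For general norms and small fixed $\delta$, the memory at which oracle calls become unnecessary is quasi-polynomial in the dimension (Corollary 11).

Damping and truncating a Walsh expansion is the device behind Pisier's inequality. Building a norm from a bounded function with a large linear part goes back to Bourgain. Our lower bound hides the high-degree part of such a function behind random projections [6]. It uses many independent blocks, so that each oracle call exposes only one of them, as in the bounds of Nemirovski and Yudin [10].

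**Contents.** Section 2 sets up the model and Section 3 collects the basic estimates. The algorithm is in Section 4 and the lower bound in Section 5. Section 6 compares the two, and Section 7 applies them to norms.

**Notation.** We write $\|\cdot\|$ for the standard Euclidean norm and $\|x\|_G=\langle Gx,x\rangle^{1/2}$ for positive definite $G$. Projections are taken in $\|\cdot\|_G$. For $I\subseteq\{1,\dots,N\}$, let $\chi_I(b)=\prod_{i\in I}b^{(i)}$. These functions are an orthonormal basis for the uniform distribution on $\{-1,1\}^N$ [14]. The constants $C,C_0,C_1,\dots$, and those in $O$, $\Omega$ and $\Theta$, are absolute.

## 2. Sublinear minimization with a random right-hand side

Fix $G$ and $\rho\ge1$. Let $\mathcal F(\rho)$ be the class of sublinear functions $\varphi:\mathbf R^n\to\mathbf R$ with

$$\|x\|_G\le\varphi(x)\le\rho\|x\|_G,\qquad x\in\mathbf R^n.\tag{2.1}$$

This is what an ellipsoidal rounding of $\partial\varphi(0)$ provides [17, Section 3]. By John's theorem, every norm satisfies (2.1) with $\rho=\sqrt n$ for some $G$.

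Let $\mathcal L_0\subseteq\mathbf R^n$ be a linear subspace and $M:\mathbf R^N\to\mathbf R^n$ a linear map. We consider the problems

$$(P_b)\qquad\boxed{\varphi^*(b)\stackrel{\rm def}{=}\min_{x\in\mathcal L(b)}\varphi(x),\qquad\mathcal L(b)=Mb+\mathcal L_0.}$$

Unless stated otherwise, $b$ is uniform on $\{-1,1\}^N$. The *data* $(G,M,\mathcal L_0)$ and the number $\rho$ are known to all algorithms at no cost.

*Example 1.* In terms of bar forces, single-load truss design is the problem $\min\{\|x\|_1:Ax=f\}$. If the load is $f=\sum_ib^{(i)}f_i$, with each $f_i$ in the range of $A$, this is $(P_b)$ with $\mathcal L_0=\ker A$.

**2.1. Schemes and their accuracy.** An *oracle* for $\varphi$ takes any $x\in\mathbf R^n$ and returns $\varphi(x)$ and one element of $\partial\varphi(x)$.

DEFINITION 1. *An $(S,T)$-scheme consists of two stages.*

1. *Pre-processing maps $\varphi$ to a string of $\lfloor S\rfloor$ bits, without seeing $b$.*
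2. *The online method reads the string and $b$, makes at most $T$ oracle calls, and returns $x(b)\in\mathcal L(b)$.*

*The scheme has accuracy $\delta$, or factor $1+\delta$, if for every $\varphi\in\mathcal F(\rho)$ and every oracle for $\varphi$,*

$$\mathbb E\,\varphi(x(b))\le(1+\delta)\,\mathbb E\,\varphi^*(b).$$

Both stages may be arbitrary measurable procedures and may share random bits. The expectation includes these bits.

## 3. Basic estimates

Let $x^*(b)$ be a minimizer of $(P_b)$ and $x_0(b)$ the projection of the origin onto $\mathcal L(b)$. Put

$$\sigma=\big(\mathbb E\,\varphi^*(b)^2\big)^{1/2},\qquad\nu=\big(\mathbb E\|x_0(b)\|_G^2\big)^{1/2}.$$

By (2.1),

$$\|x_0(b)\|_G\le\|x^*(b)\|_G\le\varphi^*(b)\le\rho\|x_0(b)\|_G,\tag{3.1}$$

so $\nu\le\sigma\le\rho\nu$. If $\nu=0$, the origin solves every $(P_b)$, so we assume $\nu>0$.

**3.1. The scale.** Let $s$ be the first of the numbers $\nu,2\nu,4\nu,\dots$ that is at least $\sigma$. Since $\nu$ depends only on the data, $s$ can be stored in $O(1+\ln\ln3\rho)$ bits.

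LEMMA 2. *We have $\sigma\le s\le4\sqrt2\,\mathbb E\,\varphi^*(b)$.*

*Proof.* The function $\varphi^*$ is nonnegative and sublinear on $\mathbf R^N$. Hence $\psi(b)=\varphi^*(b)+\varphi^*(-b)$ is a seminorm. The Khintchine–Kahane inequality [7] states that $(\mathbb E\psi^2)^{1/2}\le\sqrt2\,\mathbb E\psi$ for every seminorm. Thus $\sigma\le2\sqrt2\,\mathbb E\varphi^*$, and $s\le2\sigma$. ∎

**3.2. Storing a polynomial.** Let $D=\sum_{j\le k}\binom Nj$. Note that $D\le N^k+1$.

LEMMA 3. *Let $K\ge1$, $0<\epsilon\le1$, and $p(b)=\sum_{|I|\le k}c_I\chi_I(b)$ with all $\|c_I\|_G\le Ks$. Then $O(nD\ln(2nDK/\epsilon)+\ln\ln3\rho)$ bits suffice to specify $s$ and a polynomial $\tilde p$ of degree at most $k$ with $\mathbb E\|p-\tilde p\|_G^2\le\epsilon^2s^2$.*

*Proof.* Write the $c_I$ in a $G$-orthonormal basis. Round each of the $nD$ coordinates toward zero to an integer multiple of $\epsilon s/\sqrt{nD}$. These integers have absolute value at most $K\sqrt{nD}/\epsilon$. Parseval's identity gives the error bound. ∎

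## 4. A scheme based on polynomial starting points

**4.1. Basic idea.** As noted in [17, Section 4.4], a point with a good objective value need not be close to a minimizer. However, the subgradient method only needs to start near *some* almost optimal point. We therefore look for almost optimal points that depend on $b$ in a simple way.

Let $0<r<1$. Obtain $b'$ from $b$ by flipping each sign independently with probability $(1-r)/2$. Then $b'$ is uniform and $\mathbb E[\chi_I(b')\mid b]=r^{|I|}\chi_I(b)$. Expand $x^*(b)=\sum_I\hat x_I\chi_I(b)$ and define

$$\bar x(b)=\frac1r\,\mathbb E[x^*(b')\mid b]=\sum_Ir^{|I|-1}\hat x_I\chi_I(b).$$

Let $p_k(b)$ be the part of the last sum with $|I|\le k$.

LEMMA 4. *For all $b$ we have $\bar x(b)\in\mathcal L(b)$. Moreover,*

$$\mathbb E\,\varphi(\bar x(b))\le\tfrac1r\,\mathbb E\,\varphi^*(b),\qquad\mathbb E\|\bar x(b)-p_k(b)\|_G^2\le r^{2k}s^2.$$

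*Proof.* Averaging the inclusion $x^*(b')-Mb'\in\mathcal L_0$ gives $r\bar x(b)-rMb\in\mathcal L_0$. By sublinearity, $r\varphi(\bar x(b))\le\mathbb E[\varphi^*(b')\mid b]$, which yields the first inequality. Parseval's identity and (3.1) give $\sum_I\|\hat x_I\|_G^2\le s^2$. Hence $\sum_{|I|>k}r^{2|I|-2}\|\hat x_I\|_G^2\le r^{2k}s^2$. ∎

**4.2. The algorithm.**

---

**Algorithm 1 (PolyStart).** Subgradient scheme with a polynomial starting point.

**Parameters:** $\delta$, $k$, $T$; set $r=(1+\delta/2)^{-1}$.

**Pre-processing:** store $s$ and the polynomial $\tilde p$ given by Lemma 3 for $p=p_k$, $K=1/r$, $\epsilon=r^k$.

**Online, with input $b$:**

1. Set $R=\sqrt2\,r^ks$, $h=R/(\rho\sqrt{T+1})$ and $v_0=\operatorname{proj}_{\mathcal L(b)}\tilde p(b)$.
2. For $t=0,\dots,T-1$, get $g_t\in\partial\varphi(v_t)$ and set $v_{t+1}=\operatorname{proj}_{\mathcal L(b)}(v_t-hG^{-1}g_t)$.

**Output:** $x(b)=(v_0+\dots+v_T)/(T+1)$.

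---

THEOREM 5. *Let $0<\delta\le1$ and let $k\ge1$ be an integer. For any data, Algorithm 1 has accuracy $\delta$ with*

$$T=\left\lfloor\frac{256\,\rho^2}{\delta^2(1+\delta)^k}\right\rfloor,\qquad S=O\big(nD(k+\ln2nD)+\ln\ln3\rho\big).$$

*In particular, $T=0$ for*

$$k=k_0\stackrel{\rm def}{=}\left\lceil\tfrac3\delta\ln\tfrac{16\rho}\delta\right\rceil.\tag{4.1}$$

*Proof.* The errors $\bar x-p_k$ and $p_k-\tilde p$ involve different characters, so they are orthogonal. Projection onto $\mathcal L(b)$ does not increase the distance to $\bar x(b)$. Therefore $\mathbb E\|v_0-\bar x\|_G^2\le R^2$.

All subgradients have dual norm at most $\rho$. Adding a fictitious step at $t=T$, we have for $t=0,\dots,T$

$$\|v_{t+1}-\bar x\|_G^2\le\|v_t-\bar x\|_G^2-2h\big(\varphi(v_t)-\varphi(\bar x)\big)+h^2\rho^2.$$

Summing, using convexity and taking expectations gives

$$\mathbb E\,\varphi(x(b))-\mathbb E\,\varphi(\bar x(b))\le\frac{R^2}{2h(T+1)}+\frac{h\rho^2}2=\frac{\rho R}{\sqrt{T+1}}.$$

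Lemma 2 gives $R\le8r^k\,\mathbb E\varphi^*$, and $r^2\le(1+\delta)^{-1}$. So the right-hand side is at most $\frac\delta2\mathbb E\varphi^*$, and Lemma 4 gives the claimed accuracy. The last statement follows from $\ln(1+\delta)\ge\delta\ln2$ and $3\ln2>2$. ∎

*Remark 1.* The coefficients of $p_k$ can be estimated by empirical means, as in the low-degree algorithm of [8]. With $m$ solved random instances, the total mean square error is at most $Ds^2/(r^2m)$. Thus $m=\lceil Dr^{-2k-2}\rceil$ instances match the truncation bound of Lemma 4.

## 5. Lower bounds

We now construct norms for which good solutions must correlate with many hidden vectors. These vectors vary too irregularly with $b$ to be stored, and each oracle call exposes only one block of them.

**5.1. The setting.** In this section $G=I/4$ and

$$\mathcal L(b)=\{(u,z)\in\mathbf R^N\times\mathbf R^{n-N}:u=b/\sqrt N\}.\tag{5.1}$$

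It is useful to let $b$ be uniform on an arbitrary nonempty set $\mathcal B\subseteq\{-1,1\}^N$.

DEFINITION 6. *Let $\alpha,S\ge1$ and $\lambda>0$. An $(\alpha,\lambda,S)$-kernel on $\mathcal B$ is a pair of maps $\Psi,\Psi'$ from $\mathcal B$ to the unit ball of a finite-dimensional Euclidean space $H$ such that*

$$\left|\tfrac\alpha N\langle b,b'\rangle-\lambda\langle\Psi'(b),\Psi(b')\rangle\right|\le1\quad\text{for all }b,b'\in\mathcal B,\tag{5.2}$$

$$\mathbb E\langle\Psi'(b),v\rangle^2\le\|v\|^2/S\quad\text{for all }v\in H.\tag{5.3}$$

Here $\alpha$ will be the approximation factor, $\lambda$ controls the number of calls, and $S$ controls the memory.

**5.2. From kernels to hard norms.** We use three standard Gaussian facts.

- **(G1)** Let $U$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. If $\|v\|,\|v'\|\le1$ and $0<\eta<1$, then $|\langle Uv,Uv'\rangle-\langle v,v'\rangle|\le\eta$ except with probability at most $4e^{-d\eta^2/8}$. This follows by polarization from the chi-squared bound in [18, Example 2.11].
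- **(G2)** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2L^2/2}$ for all $t$ [3, Theorem 5.5].
- **(G3)** If $\mathbb Ee^{tX_i}\le e^{t^2L^2/2}$ for all $t>0$ and $i=1,\dots,m$, then $\mathbb E\max_iX_i\le L\sqrt{2\ln m}$ [3, Section 2.5].

PROPOSITION 7. *Suppose that $\mathcal B$ has an $(\alpha,\lambda,S)$-kernel, $0<\epsilon\le1$, and*

$$\alpha\le\rho/4,\qquad128\lambda^2(T+1)\le\rho^2,\qquad n\ge C_0N\rho^4(T+1)^3/\epsilon^2.$$

*Then for every $(S,T)$-scheme there are a norm $\varphi\in\mathcal F(\rho)$ and an oracle for it such that*

$$\varphi^*(b)\le1+\epsilon\ \text{ for all }b\in\mathcal B,\qquad\mathbb E\big(\alpha-\varphi(x(b))\big)_+\le\epsilon.$$

*Proof.* Put $Q=2(T+1)$, so that $\lambda\sqrt Q\le\rho/8$. Put $d=\lceil C_1\rho^4Q^2N/\epsilon^2\rceil$, with $C_1\ge1$ a large constant. Choose $C_0$ so that $N+Qd\le n$. Write

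$$x=(u,z_0,z_1,\dots,z_Q),\qquad u\in\mathbf R^N,\quad z_1,\dots,z_Q\in\mathbf R^d,$$

where $z_0$ holds any remaining coordinates. Let $U_1,\dots,U_Q:H\to\mathbf R^d$ be independent matrices as in (G1). For $b\in\mathcal B$ and $1\le q\le Q$ define

$$a_{b,q}(x)=\frac{\alpha}{\sqrt N}\langle b,u\rangle-\lambda\sqrt Q\,\langle U_q\Psi'(b),z_q\rangle,$$

and consider the norm

$$\varphi(x)=\max\Big\{\tfrac12\|x\|,\ \max_{b,q}|a_{b,q}(x)|\Big\}.$$

*Step 1: the rounding and the optimal value.* Let $\mathcal A$ be the event that every $U_q$ preserves, within $\epsilon/\rho$, all inner products among the vectors $\Psi(b)$ and $\Psi'(b)$, including squared norms. By (G1), it fails with probability at most

$$4Q\cdot4^{N+1}e^{-d\epsilon^2/(8\rho^2)},$$

which is at most $1/2$ for large $C_1$.

On $\mathcal A$, all vectors $U_q\Psi(b)$ and $U_q\Psi'(b)$ have squared norm at most 2. Each functional $a_{b,q}$ then has Euclidean norm at most $\alpha+2\lambda\sqrt Q\le\rho/2$. Since $\|x\|_G=\|x\|/2$, it follows that $\varphi\in\mathcal F(\rho)$.

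Consider the point of $\mathcal L(b)$ with $z_0=0$ and $z_q=U_q\Psi(b)/\sqrt Q$. On $\mathcal A$ it satisfies $\|x\|^2\le3$. By (5.2), it also satisfies $|a_{b',q}(x)|\le1+\lambda\epsilon/\rho\le1+\epsilon$ for all $b'$ and $q$. Hence $\varphi^*(b)\le1+\epsilon$.

*Step 2: the oracle.* Order the functions $\frac12\|x\|$ and $\pm a_{b,q}(x)$ in a fixed way, with $\frac12\|x\|$ first. The *label* of a query is the index of the first of them that attains the maximum. The oracle returns the value and gradient of that function, and the zero subgradient at $x=0$. The set $\Lambda$ of labels has at most $1+2^{N+1}Q$ elements.

We say that the label of $\pm a_{b,q}$ *mentions* $q$. An answer is determined by the query, its label, and the matrix $U_q$ that the label mentions, if any.

*Step 3: all possible runs.* Fix the random bits of the scheme, and assume that it makes exactly $T$ calls. Take any string $w$, any $b\in\mathcal B$ and any sequence $\tau\in\Lambda^T$. Simulate the online method on $(w,b)$, computing the answers from the labels in $\tau$, whether or not these labels are correct.

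Let $z_q(w,b,\tau)$ be block $q$ of the output, provided that the simulation produces an output, this block has norm at most $2\alpha$, and $\tau$ does not mention $q$. In all other cases let $z_q(w,b,\tau)=0$. By construction, *this vector does not depend on $U_q$*. Set

$$Y_q(w,b)=\max\Big\{0,\ \max_\tau\langle U_q\Psi'(b),z_q(w,b,\tau)\rangle\Big\},\qquad f_{q,w}=\mathbb E_bY_q(w,b).$$

Now suppose that $\mathcal A$ holds, and consider the actual run, with stored string $w$ and output $x=x(b)$. If $\|x\|>2\alpha$, then $\varphi(x)>\alpha$. Otherwise, each index $q$ not mentioned during the run satisfies

$$\alpha-\varphi(x)\le\alpha-a_{b,q}(x)=\lambda\sqrt Q\,\langle U_q\Psi'(b),z_q\rangle\le\tfrac\rho8Y_q(w,b).$$

There are at least $Q/2$ such indices, and all $Y_q$ are nonnegative. Average over these indices and then over $b$. Since $w$ does not depend on $b$, we obtain

$$\mathbb E_b\big(\alpha-\varphi(x(b))\big)_+\le Z\stackrel{\rm def}{=}\frac\rho{4Q}\sum_{q=1}^Q\max_wf_{q,w}.\tag{5.4}$$

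The variable $Z$ is defined and nonnegative also outside $\mathcal A$.

*Step 4: the expectation of $Z$.* Fix $q$ and condition on all matrices except $U_q$. Then $Y_q(w,b)$ is a maximum of $1+|\Lambda|^T$ centered Gaussian variables, each of variance at most $4\alpha^2/d$. Since $\ln|\Lambda|\le2NQ$ and $T=Q/2-1$, we have $\ln(1+|\Lambda|^T)\le NQ^2$. By (G3),

$$\mathbb Ef_{q,w}\le2\alpha Q\sqrt{2N/d}\quad\text{for each }w.$$

Adding a matrix $V$ to $U_q$ changes $Y_q(w,b)$ by at most $2\alpha\|V\Psi'(b)\|$. By (5.3), applied to the rows of $V$, it therefore changes $f_{q,w}$ by at most

$$2\alpha\big(\mathbb E_b\|V\Psi'(b)\|^2\big)^{1/2}\le2\alpha\|V\|_F/\sqrt S.$$

So $f_{q,w}$ is a $2\alpha/\sqrt{Sd}$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,U_q$. There are at most $2^S$ strings. By (G2) and (G3),

$$\mathbb E\max_wf_{q,w}\le2\alpha Q\sqrt{\frac{2N}d}+\frac{2\alpha}{\sqrt{Sd}}\sqrt{2S\ln2}\le4\alpha Q\sqrt{\frac{2N}d}.$$

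Hence $\mathbb EZ\le\rho\alpha Q\sqrt{2N/d}\le\epsilon/2$.

This holds for every value of the random bits, and so also on average over them. Since $\mathcal A$ has probability at least $1/2$, some realization of the matrices in $\mathcal A$ makes the average of $Z$ over the random bits at most $\epsilon$. Now apply (5.4). ∎

**5.3. From polynomials to kernels.** For a univariate polynomial $F$, let $|F|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

LEMMA 8. *Let $1\le k\le N$ and $\alpha\ge1$. Suppose that the polynomial $F(t)=\alpha t-\sum_{j>k}y_jt^j$ satisfies $|F|\le1$ on $[-1,1]$ and $\sum_j|y_j|\le\lambda$. Then $\{-1,1\}^N$ has an $(\alpha,\lambda,(N/k)^{k/2})$-kernel.*

*Proof.* In a direct sum of tensor powers of $\mathbf R^N$, let

$$\Psi(b)=\Big(\sqrt{|y_j|/\lambda}\,\big(b/\sqrt N\big)^{\otimes j}\Big)_{j>k}.$$

Obtain $\Psi'(b)$ by multiplying component $j$ by the sign of $y_j$. With $t=\langle b,b'\rangle/N$, the left-hand side of (5.2) is $|F(t)|$.

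The operator $\mathbb E\,\Psi'(b)\Psi'(b)^{\mathsf T}$ has the same nonzero eigenvalues as the matrix with entries $2^{-N}\langle\Psi'(b),\Psi'(b')\rangle$. Each absolute row sum of this matrix is at most $\mathbb E_{b'}|t|^k$. By Khintchine's inequality, $\mathbb E_{b'}|t|^k\le(k/N)^{k/2}$. This proves (5.3). ∎

We build suitable polynomials from the majority polynomial

$$B_m(u)=\sum_{j=m}^{2m-1}\binom{2m-1}ju^j(1-u)^{2m-1-j}.$$

It is the probability of at least $m$ successes in $2m-1$ trials with success probability $u$. Thus $B_m$ increases on $[0,1]$, $B_m(1-u)=1-B_m(u)$, and $B_m(1/2)=1/2$. Markov's inequality gives $B_m(u)\le2u$ on $[0,1]$. Finally, $u^m$ divides $B_m$, and $|B_m|_1\le3^{2m-1}$.

**5.4. The main lower bound.**

THEOREM 9. *Let $\rho\ge6$, $0<\delta\le1/12$ and $n\ge C_2N(\rho/\delta)^{10}$, and let $k\in\{1,\dots,N\}$. For the data (5.1), every $(S,T)$-scheme of accuracy $\delta$ with $S\le(N/k)^{k/2}$ has*

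$$T+1>2^{-17}\,\frac{\rho^2}{\delta^2}\,e^{-54\delta k}.\tag{5.5}$$

*This holds even if the accuracy is required only for norms.*

*Proof.* Let $\theta=4\delta$, $\ell=\lfloor1/(12\delta)\rfloor$ and $m=\lceil k/(2\ell)\rceil$. Then $\theta\le1/(3\ell)$. Since $\ell\ge1/(24\delta)$, we also have $m\le12\delta k+1$. Define

$$F(t)=t\big(1+\theta-2\theta B_m(t^{2\ell})\big).$$

Let $|t|\le1$. If $t^{2\ell}\ge1/2$, the second factor lies in $[0,1]$, so $|F(t)|\le1$. Otherwise,

$$|F(t)|\le(1+\theta)2^{-1/(2\ell)}\le\exp\Big(\frac1{3\ell}-\frac{\ln2}{2\ell}\Big)\le1.$$

The linear coefficient of $F$ is $\alpha=1+4\delta\le\rho/4$. All other terms have degree at least $2\ell m+1>k$. Their coefficients have absolute sum at most

$$2\theta\,3^{2m-1}\le24\delta\cdot9^{12\delta k}\le24\delta e^{27\delta k}\stackrel{\rm def}{=}\lambda.$$

Suppose that (5.5) fails. Then $128\lambda^2(T+1)\le\rho^2$ and $T+1\le(\rho/\delta)^2$. With $C_2=4C_0$, Lemma 8 and Proposition 7 apply for $\epsilon=\delta/2$. They give a norm for which

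$$\mathbb E\,\varphi(x(b))\ge1+\tfrac72\delta>(1+\delta)(1+\tfrac\delta2)\ge(1+\delta)\,\mathbb E\,\varphi^*(b).$$

This contradicts the assumed accuracy. ∎

*Remark 2.* The independence of the signs cannot be dropped from Theorem 5. By Hoeffding's inequality and a union bound, there is a set $\mathcal B$ of $\lfloor e^{N/16}\rfloor$ sign vectors whose pairwise inner products are at most $N/2$ in absolute value. Taking $\Psi(b)=\Psi'(b)$, $b\in\mathcal B$, orthonormal gives a $(1+4\delta,4\delta,|\mathcal B|)$-kernel. Let $\rho,\delta,n$ be as in Theorem 9 and let $b$ be uniform on $\mathcal B$. Proposition 7 then forces $T+1>2^{-11}\rho^2/\delta^2$, even with $|\mathcal B|$ stored bits.

## 6. Memory and complexity

**6.1. The trade-off.** Given $n,\rho,\delta$, let $T^*(\kappa)$ be the least $T$ such that all data with $N\le n$ admit an $(n^\kappa,T)$-scheme of accuracy $\delta$.

THEOREM 10. *Let $\rho\ge6$, $0<\delta\le1/12$ and $n\ge C(\rho/\delta)^{20}$. For every $\kappa\ge3$,*

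$$2^{-17}\,\frac{\rho^2}{\delta^2}\,e^{-500\,\delta\kappa}-1\ \le\ T^*(\kappa)\ \le\ 2^9\,\frac{\rho^2}{\delta^2}\,e^{-\delta\kappa/2}.$$

*The lower bound holds already for norms.*

*Proof.* For the upper bound, use Theorem 5 with $k=\min\{\lfloor\kappa\rfloor-2,k_0\}$. Here $k\le k_0\le(\rho/\delta)^2\le n^{1/10}$. Hence $S=O(n^{k+1}k\ln n)$ is at most $n^{k+2}\le n^\kappa$ when $C$ is large. If $k=k_0$, no calls are needed. Otherwise, $(1+\delta)^{-k}\le(1+\delta)^{3-\kappa}\le2e^{-\delta\kappa/2}$.

For the lower bound, let $N=\lceil\sqrt n\rceil$ and $k=\lceil8\kappa\rceil\le9\kappa$. If $k>n^{1/4}$, then $\delta k\ge(\rho/\delta)^4$ and the claimed bound is negative. Otherwise, $(N/k)^{k/2}\ge n^{k/8}\ge n^\kappa$. Also, $n\ge C_2N(\rho/\delta)^{10}$ for large $C$, so Theorem 9 applies. ∎

In this range, a memory of $n^{O(1/\delta)}$ bits improves on the ellipsoid alone by at most a constant factor in $T+1$. Beyond that size, the number of calls decays exponentially in $\delta\kappa$.

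**6.2. Comparison.** Table 1 lists the bounds, including the two proved in the next section. The first two rows hold for every right-hand side. The others hold in expectation, under the hypotheses of the cited statements.

TABLE 1. *Memory, oracle calls and approximation factors.*

| Source | Bits stored besides $G$ | Oracle calls | Factor |
|---|---|---|---|
| [17, Theorem 7] | none | $O(\rho^2/\delta^2+\rho^2\ln\ln\rho)$ | $1+\delta$ |
| [13, Theorem 2.5] | none | $O(\rho^2/\delta^2)$ | $1+\delta$ |
| Theorem 10 | $n^\kappa$ | of order $(\rho/\delta)^2e^{-\Theta(\delta\kappa)}$ | $1+\delta$ |
| Corollary 11 (norms, $\rho=\sqrt n$) | $n^{\Theta((\ln n)/\delta)}$ | 0 | $1+\delta$ |
| Theorem 12 (norms, $\kappa$ fixed) | $n^\kappa$ | 0 | of order $\ln\rho$ |

The lower bounds concern the subgradient oracle. They make no claim about smoothing methods [11], [17, Section 5], which use an explicit representation of the objective.

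## 7. Applications

**7.1. Arbitrary norms and polynomial decision rules.** A *polynomial rule of accuracy $\delta$* for $\varphi$ is a polynomial map $p$ with $p(b)\in\mathcal L(b)$ for all sign vectors $b$ and $\mathbb E\,\varphi(p(b))\le(1+\delta)\,\mathbb E\,\varphi^*(b)$.

For $k=k_0$, Algorithm 1 outputs $\operatorname{proj}_{\mathcal L(b)}\tilde p(b)$. The projection is linear in the pair $(\tilde p(b),b)$, so this output is a polynomial rule of degree at most $k_0$. By John's theorem, every norm on $\mathbf R^n$ therefore has a rule of degree $O(\delta^{-1}\ln(2n/\delta))$, for any $0<\delta\le1$ and any number of signs. In Example 1, nearly optimal bar forces are polynomials in the load signs, of degree logarithmic in the number of bars. For general norms, both this degree and the resulting memory are optimal.

COROLLARY 11. *Let $n$ be sufficiently large and $6n^{-1/21}\le\delta\le1/24$. Consider the worst case over data with $N\le n$ and over norms in $\mathcal F(\sqrt n)$.*

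1. *The least memory for accuracy $\delta$ without oracle calls is $n^{\Theta((\ln n)/\delta)}$ bits. The same is true if $n^{1/21}$ calls are allowed.*
2. *The least degree of a polynomial rule of accuracy $\delta$ is $\Theta((\ln n)/\delta)$.*

*Proof.* Both upper bounds follow from Theorem 5, since $k_0=O((\ln n)/\delta)$.

For the lower bound in part 1, apply Theorem 10 to the subclass $\mathcal F(\rho')$ with $\rho'=\delta n^{1/21}$. Write the memory as $n^\kappa$, increasing $\kappa$ to 3 if necessary. If $T\le n^{1/21}$, we get $e^{500\delta\kappa}\ge2^{-18}n^{1/21}$. For large $n$ this excludes $\kappa=3$ and gives $\kappa=\Omega((\ln n)/\delta)$. The same argument applies with $2\delta$ in place of $\delta$.

For part 2, suppose that every norm in the class has a rule $p$ of accuracy $\delta$ and degree at most $k$, where $k\ge1$. The Walsh coefficients of $p$ have norm at most $\mathbb E\|p\|_G\le\mathbb E\,\varphi(p)\le2s$. Store $p$ by Lemma 3 with $\epsilon=\delta/(6\sqrt n)$, and output the projection of $\tilde p(b)$ onto $\mathcal L(b)$. By (2.1) and Lemma 2, this adds at most $\sqrt n\,\epsilon s\le\delta\,\mathbb E\varphi^*$ to the expected value. We obtain an $(n^{O(k)},0)$-scheme of accuracy $2\delta$, and so $k=\Omega((\ln n)/\delta)$. ∎

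**7.2. The best starting point with polynomial memory.** We return to the quality of the starting point itself. The point $x_0(b)$ guarantees the factor $\rho$. Pisier's inequality gives a linear rule with factor $O(\ln\rho)$ on average. We show that no scheme with polynomial memory improves on this order.

THEOREM 12. *Fix $\kappa\ge3$. Let $\rho$ be sufficiently large in terms of $\kappa$, and let $n\ge\rho^{15}$.*

1. *All data with $N\le n$ admit an $(n^\kappa,0)$-scheme with factor $O(\ln\rho)$ on the norms in $\mathcal F(\rho)$.*
2. *For some data with $N\le n$, every $(n^\kappa,T)$-scheme with $T\le\rho$ has factor $\Omega((\ln\rho)/\kappa)$ on some norm in $\mathcal F(\rho)$.*

*Proof.* Let $p(b)=\sum_i\hat x_{\{i\}}b^{(i)}$. All Walsh coefficients of $x^*(b)-Mb$ lie in $\mathcal L_0$, so $p(b)\in\mathcal L(b)$. Pisier's inequality ([16], [5, Section 3]) states that for a norm satisfying (2.1), passing to the degree-one part increases $(\mathbb E\,\varphi(\cdot)^2)^{1/2}$ by a factor $O(\ln(1+\rho))$ at most. With Lemma 2, this gives $\mathbb E\,\varphi(p)=O(\ln\rho)\,\mathbb E\varphi^*$. Store $p$ by Lemma 3 with $K=1$ and $\epsilon=1/\rho$, and project onto $\mathcal L(b)$. This uses $O(n^2\ln n)$ bits and adds at most $s=O(\mathbb E\varphi^*)$, which proves part 1.

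For part 2, let $N=\lceil\sqrt n\rceil$, $m=\lceil4\kappa\rceil$ and $k=2m$. Let $\ell$ be the largest odd integer not exceeding $(\ln\rho)/(32m)$. For large $\rho$ we have $\ell\ge3$. With $P_\ell$ the Chebyshev polynomial of degree $\ell$, define

$$J(t)=\Big(\frac{P_\ell(t)}{\ell t}\Big)^2,\qquad F(t)=\frac\ell2\,t\,B_m(J(t)).$$

On $[-1,1]$ we have $|P_\ell(t)|=|\sin(\ell\arcsin t)|\le\min\{1,\ell|t|\}$. Hence $0\le J\le1$ and $|t|J(t)\le1/\ell$. Since $B_m(u)\le2u$, it follows that $|F|\le1$.

The polynomial $J$ is even and $J(0)=1$. So $t^{2m}$ divides $1-B_m(J)=B_m(1-J)$, and $F$ has the form required in Lemma 8 with $\alpha=\ell/2$. The Chebyshev recurrence gives $|P_\ell|_1\le3^\ell$, and therefore

$$|F|_1\le\ell\cdot9^m\cdot81^{\ell m}\le e^{8\ell m}\le\rho^{1/4}.$$

For large $\rho$ we have $k\le n^{1/4}$, so $(N/k)^{k/2}\ge n^\kappa$. Since $\sqrt n\ge\rho^{15/2}$ and $T\le\rho$, the hypotheses of Proposition 7 hold with $\lambda=\rho^{1/4}$ and $\epsilon=1$. The resulting norm has $\varphi^*(b)\le2$ and $\mathbb E\,\varphi(x(b))\ge\ell/2-1=\Omega((\ln\rho)/\kappa)$. ∎
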